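# Finite-sample dominance of adaptively symmetrized density estimates under a known admixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric density is observed with a known admixture, and the center of symmetry and the mixing probability are also known. Adaptive weighting of two mirror kernel estimates is asymptotically at least as good in variance as using either one or their average. We ask when this can hold exactly, for every symmetric density, with no change in the expectation. An explicit estimate is never worse than the average, at any sample size, and attains the limit variance of adaptive weighting. Matching the best of all three estimates is harder. For the rectangular kernel and narrow windows, let $B\ge1$ and $b$ be the expected numbers of admixture points in the two mirror windows. As $b\to0$, the sharp threshold for existence of such an estimate is $B=(2+o(1))\log_2\ln(1/b)$.

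*Key words:* finite mixture model, symmetric distribution, kernel density estimate, unbiased estimation, admissibility, Graybill–Deal problem

## 1. Introduction

A sample collected from one population often includes subjects from another, for instance wild-type organisms recorded as mutants. If the law of the foreign subjects is known, their mean contribution can be subtracted from a density estimate. The noise they bring remains.

We use the model of Bordes et al. (2006). The observations $\xi_1,\dots,\xi_n$ are i.i.d. with pdf
$$\psi(y)=pf(y-a)+(1-p)f_0(y),\tag{1}$$
where $f_0$ is known and $f$ is an unknown even pdf. Throughout, $a$ and $p\in(0,1)$ are known, and no smoothness of $f$ is assumed unless stated.

Let $K$ be an even kernel, $K_h(y)=K(y/h)/h$ and $\hat\psi_n(y)=n^{-1}\sum_iK_h(y-\xi_i)$. Put
$$\hat f^0(x)=\frac{\hat\psi_n(a+x)-(1-p)(K_h*f_0)(a+x)}{p},\qquad \hat f^s(x)=\frac{\hat f^0(x)+\hat f^0(-x)}2 .\tag{2}$$
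The three estimates $\hat f^0(x)$, $\hat f^0(-x)$ and $\hat f^s(x)$ all have expectation $K_h*f(x)$. Subtracting $f_0$ in place of $K_h*f_0$, as is usually done, only shifts them by known constants.

Maiboroda & Sugakova (2009) observed that none of the three is always the best. They combined $\hat f^0(\pm x)$ with weights proportional to $\hat\psi_n(a\mp x)$. For twice differentiable densities, the resulting estimate $\hat f^a$ has an asymptotic variance that does not exceed any of the three. This is a limit statement about one fixed $f$, and the authors note that it can come with a larger bias.

We ask whether the improvement can be made exact. Call a statistic *unbiased* if its expectation is $K_h*f(x)$ for every even pdf $f$. Call it *dominant* if, in addition, its variance is at most the smallest of the three variances for every such $f$. A dominant estimate is at least as good as all three in mean squared error too. When does one exist?

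For two normal samples with a common mean, this is the problem of Graybill & Deal (1959), studied further by Khatri & Shah (1974) and Brown & Cohen (1974). There the answer depends on the two sample sizes, and the analysis uses independence of sample means and sample variances. For counts this independence fails, and empirical inverse-variance weights create bias (Mighell, 1999).

Work on model (1), surveyed by Xiang et al. (2018), is mainly concerned with identifiability and asymptotics. Randomly weighted kernel estimates for related problems appear in van Es (2002) and Chagny et al. (2020). We know of no finite-sample dominance result in this setting.

We borrow several devices. Computing a coefficient without the observation it multiplies is a familiar way to remove bias (Nelson, 1990; Wu & Gagnon-Bartsch, 2018; see also Hoeffding, 1977). Our variance comparisons follow the unbiased risk method of Hudson (1978) and Stein (1981). The sharp lower bound iterates a change of measure of the Chapman & Robbins (1951) type.

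Section 2 treats general kernels. It improves $\hat f^s$ for every $n$, and shows that dominance depends on whether the admixture is present on both sides of $a$. Section 3 determines, for the rectangular kernel and narrow windows, how much admixture is needed. Examples are given in section 4, and all proofs are in the Appendix.

## 2. Variance reduction for every sample size

**Assumption A.** *$K$ is an even bounded pdf vanishing outside $[-1,1]$.*

**Assumption B.** *$f_0$ is not symmetric about $a$.*

Fix $x$ and $h$, and put $g(y)=(1-p)f_0(a+y)$. Let $k_e$ and $k_o$ be the even and odd parts of $y\mapsto K_h(x-y)$. Define
$$v(y)=\operatorname{sign}(g(y)-g(-y)),\qquad u=k_o-\frac{\int k_og}{\int vg}\,v,\qquad \kappa=\int k_eu\,g,\qquad M=\sup|u|.$$
Assumption B gives $\int vg>0$. The function $u$ is odd and $\int ug=0$. Hence, whatever $f$ is, $u_i=u(\xi_i-a)$ has mean zero, and its covariance with $k_e(\xi_i-a)$ is the known number $\kappa$. Only $\sigma^2=\mathsf Eu_1^2$ depends on $f$.

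We propose the estimate
$$\hat f^u(x)=\hat f^s(x)-\frac{\kappa}{p}\sum_{i=1}^n\frac{u_i}{3M^2+\sum_{j\ne i}u_j^2},\tag{3}$$
with $\hat f^u(x)=\hat f^s(x)$ when $\kappa=0$. It is an even function of $x$.

**Theorem 1.** *Under (A) and (B), for all $n\ge1$, $h>0$ and $x$, the estimate $\hat f^u(x)$ is unbiased. If $\kappa\neq0$, then for every even pdf $f$*
$$\frac{\kappa^2}{p^2(n\sigma^2+3M^2)}\le\operatorname{Var}\hat f^s(x)-\operatorname{Var}\hat f^u(x)\le\frac{\kappa^2}{p^2n\sigma^2}.\tag{4}$$

The right side of (4) is the gain from the best coefficient of $\sum u_i$, which requires knowledge of $f$. The whole cost of not knowing it is at most the term $3M^2$. Since the bias is unchanged, the MISE of $\hat f^u$ never exceeds that of $\hat f^s$, at any fixed bandwidth.

In the next two statements $x\ne0$ is fixed and $f_0$ is continuous at $a\pm x$. We write $\psi_\pm=\psi(a\pm x)$ and $d^2=\int K^2$.

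**Corollary 1.** *Assume (A) and (B). Let $f$ be continuous at $x$ and $\psi_++\psi_->0$. If $h\to0$ and $nh\to\infty$, then*
$$nh\operatorname{Var}\hat f^u(x)\to\frac{d^2\,\psi_+\psi_-}{p^2(\psi_++\psi_-)}.$$

This is the asymptotic variance of $\hat f^a$, now obtained with exactly the bias of $\hat f^s$.

**Corollary 2.** *Assume (A) and (B), and let $f_0(a+x)$ and $f_0(a-x)$ both be positive. There are $h_0>0$ and $N_0$, not depending on $f$, such that $\hat f^u(x)$ is dominant whenever $h\le h_0$ and $nh\ge N_0$.*

Positivity on both sides cannot be dropped. For $x>h$, consider the disjoint windows
$$W_\pm=[a\pm x-h,\ a\pm x+h].$$

**Theorem 2.** *Assume (A), and let $x>h$ and $n\ge1$. Suppose $f_0>0$ a.e. on $W_+$ and $f_0=0$ a.e. on $W_-$. If $T$ is unbiased and $\operatorname{Var}T\le\operatorname{Var}\hat f^0(-x)$ for every even pdf $f$, then $T=\hat f^0(-x)$ a.e.*

So a naive estimate from a clean window cannot be improved uniformly among unbiased estimates. This is true even though, for narrow windows, it is worse than $\hat f^s$ for some $f$. We next describe the transition between Corollary 2 and Theorem 2.

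## 3. The threshold for dominance

In this section $K=\frac12\mathbf 1_{[-1,1]}$ and $x>h$. Let $X$ and $Y$ be the numbers of observations in $W_+$ and $W_-$, and put
$$B=n(1-p)\int_{W_+}f_0,\qquad b=n(1-p)\int_{W_-}f_0,\qquad\theta=np\int_{x-h}^{x+h}f.$$
Reflecting the data if necessary, we take $B\ge b$. After multiplication by $2nph$, the three estimates become $X-B$, $Y-b$ and their average, all with mean $\theta$. Denote their variances by $V_+$, $V_-$ and $V_s$. Put
$$\Delta=B-b,\qquad\Gamma=\Delta(1-\Delta/n),\qquad\alpha=1+\Delta/n,\qquad\lambda=\theta+b,\qquad\Lambda=2\lambda+\Gamma.$$
Only $\lambda$ and $\Lambda$ depend on $f$.

The multinomial covariances give
$$\operatorname{Var}(wX+(1-w)Y)=V_--2w\alpha\lambda+w^2\Lambda.$$
The minimum over $w$ is the oracle variance $V_*=V_--\alpha^2\lambda^2/\Lambda$. Also $V_+\ge V_-$, and
$$V_s-V_-=\frac{\Gamma-2\lambda(1+2\Delta/n)}4,\qquad V_s-V_*=\frac{\Delta^2}{4\Lambda}\Big(1-\frac{2\lambda+\Delta}n\Big)^2.\tag{5}$$
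In particular, the average is itself dominant when $B\le3b$.

For the other case define
$$J=J(b)=\log_2\max\{1,\ln(1/b)\},\qquad J(0)=\infty.$$
For $b>0$ let $y_0=\lceil J\rceil$ and $m=\lceil200\sqrt{J+1}\rceil$. For integers $y\geq0$ set
$$\chi_y=\begin{cases}m^{-2}\exp(1-2^{y_0-y}),&y\le y_0,\\ \min\{1,(y-y_0+1)^2/m^2\},&y\ge y_0,\end{cases}\qquad r_y=\frac{y+1}{2y+2+\Gamma},\qquad w_y=\chi_yr_y.$$
With $z_i=\mathbf 1_{W_+}(\xi_i)-\mathbf 1_{W_-}(\xi_i)-\Delta/n$ and $Y_i=Y-\mathbf 1_{W_-}(\xi_i)$, our estimate of $\theta$ is
$$T=Y-b+\alpha\sum_{i=1}^nz_i\,w_{Y_i}.\tag{6}$$

**Theorem 3.** *For $p,\eta\in(0,1)$ there are positive constants $\varepsilon,B_0,C$, depending only on $p$ and $\eta$, with the following property. If $0<b\le B$ and*
$$\max\{B_0,\ (2+\eta)J(b)\}\le B\le\varepsilon n,$$
*then a dominant estimate exists. If also $B>3b$, then (6) is unbiased, and for every even pdf $f$*
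$$\operatorname{Var}T<\min\{V_+,V_-,V_s\},\qquad\operatorname{Var}T\le V_*+C(1+J(b)).$$

**Theorem 4.** *For $p,\eta\in(0,1)$ there are positive constants $\varepsilon,b_0$, depending only on $p$ and $\eta$, with the following property. If $b\le b_0$ and*
$$1\le B\le\min\{(2-\eta)J(b),\ \varepsilon n\},$$
*then no function of the sample $\xi_1,\dots,\xi_n$ is a dominant estimate.*

The condition $B\le\varepsilon n$ says that the windows carry a small part of the admixture. The numerical constants in (6) are chosen for ease of proof.

Here is an informal explanation of the threshold. To match the cleaner side at $\theta=0$, the weight given to the other side must be at most of order $b$ when $Y=0$. Each further point seen in $W_-$ allows this weight to be replaced by roughly its square root. So about $J(b)$ points are needed before the weight becomes appreciable. On the other hand, by (5) the average overtakes the cleaner side at about $\theta=B/2$. The two demands are compatible when $J(b)$ is below $B/2$.

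Theorems 2 and 4 remain true if only smooth compactly supported $f$ are considered, because such densities are $L_1$-dense. Along an approximating sequence the second moments of a competing estimate are bounded. Hence its means converge, and its variance is lower semicontinuous.

## 4. Examples

**Example 1.** Let $f_0\sim N(0,1)$ and $a\ne0$, as in the simulations of Maiboroda & Sugakova (2009). Corollary 2 applies at every $x\ne0$. Once $h$ is small and $nh$ is large, $\hat f^u(x)$ is dominant simultaneously for all even $f$, including discontinuous and unbounded ones.

**Example 2.** Keep $f_0\sim N(0,1)$, take the rectangular kernel with a small fixed $h$, and let $x=a\to\infty$. The windows are centered at $0$ and $2a$, so $\ln(B/b)=(2+o(1))a^2$. By Theorems 3 and 4, among $B\geq1$ the threshold is $B=(4+o(1))\log_2a$. The sample size needed for dominance therefore grows without bound as the components move apart.

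**Example 3.** Let $f_0$ be the standard exponential pdf and $x>a>0$, with any kernel satisfying (A). For small $h$ the window $W_-$ is free of admixture. Take a continuous $f$ with $2pf(x)>(1-p)f_0(a+x)$. For small $h$ it gives $\operatorname{Var}\hat f^s(x)<\operatorname{Var}\hat f^0(-x)$ for all $n$. By Theorem 2, no dominant estimate exists at any sample size. Yet by Corollary 1, $\hat f^u(x)$ is asymptotically strictly better than all three estimates at each $f$ that is continuous and positive at $x$.

## 5. Conclusion

When $a$ and $p$ are known, the gain of adaptive weighting over plain symmetrization can be had with no extra bias and no loss at any sample size. A guarantee against the naive estimates as well can fail when one window is free of admixture. For the rectangular kernel and narrow windows, a doubly exponentially small amount of admixture there restores it, and we have found the sharp threshold. We have not determined the threshold for other kernels, and we make no finite-sample claim for estimated $a$ and $p$.

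## Appendix

**Lemma.** *Let $(e_i,z_i,q_i)$, $i\le n$, be bounded i.i.d. vectors with $\mathsf Ez_1=0$. Put $S=\sum q_i$, $S_i=S-q_i$ and $S_{12}=S-q_1-q_2$. For bounded $\phi$, the sum $Z=\sum z_i\phi(S_i)$ satisfies*
$$\mathsf EZ=0,\qquad\operatorname{Cov}\Big(\sum e_j,Z\Big)=n\,\mathsf E[e_1z_1]\,\mathsf E\phi(S_1),$$
$$\mathsf EZ^2=n\,\mathsf E[z_1^2\phi(S_1)^2]+n(n-1)\,\mathsf E\big[z_1z_2(\phi(S_1)-\phi(S_{12}))(\phi(S_2)-\phi(S_{12}))\big].$$
*The last term is absent for $n=1$.*

*Proof.* The product of $z_i$ with a function of the other vectors has mean zero. This gives the first two identities. It also shows that subtracting $\phi(S_{12})$ from the two factors does not change the off-diagonal terms of $\mathsf EZ^2$. □

**Proof of theorem 1.** The estimate (3) is unchanged when $u$ is rescaled, so let $M=1$. Apply the Lemma with $e_i=k_e(\xi_i-a)$, $z_i=u_i$, $q_i=u_i^2$ and $\phi(s)=1/(s+3)$. Since $\hat f^u=\hat f^s-\kappa Z/p$, the estimate is unbiased, and
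$$\operatorname{Var}\hat f^s-\operatorname{Var}\hat f^u=\frac{\kappa^2}{p^2}\big(2\mathsf E\phi(S_1)-\mathsf EZ^2\big).\tag{7}$$

We have $\phi(S_i)\le1/(S+2)$ and $|\phi(S_1)-\phi(S_{12})|\le u_2^2/(S+1)^2$, and likewise with the indices exchanged. Using $|u_i|\le1$ and summing over all indices and pairs, we get
$$\mathsf EZ^2\le\mathsf E\Big[\frac S{(S+2)^2}+\frac{S^2}{(S+1)^4}\Big]\le\mathsf E\frac{S+1}{(S+2)^2}\le\mathsf E\phi(S).$$
The middle step uses $S(S+2)\le(S+1)^2$. As $\phi(S_1)\ge\phi(S)$, the bracket in (7) is at least $\mathsf E\phi(S)$. By Jensen's inequality this is at least $1/(n\sigma^2+3)$.

The Lemma with $e_i=u_i$ and the Cauchy–Schwarz inequality give $\mathsf EZ^2\ge n\sigma^2(\mathsf E\phi(S_1))^2$. So the bracket is at most $1/(n\sigma^2)$. □

**Proof of corollaries 1 and 2.** For $h<|x|$ we have $k_e^2=k_o^2$. As $h\to0$, the integrals $\int k_eg$ and $\int k_og$ stay bounded. Therefore
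$$\sup|u-k_o|=O(1),\qquad M=O(1/h),\qquad\kappa=\kappa_0+O(1),\quad\text{where }\kappa_0=\int k_ek_og.$$
Write $k_e,k_o$ also for their values at $\xi_1-a$, and put $s=\mathsf Ek_o^2$. We have $h\kappa_0\to d^2(g(x)-g(-x))/4$.

In Corollary 1, $g(x)-g(-x)=\psi_+-\psi_-$. Each of $hs$, $h\sigma^2$ and $nhp^2\operatorname{Var}\hat f^s$ tends to $d^2(\psi_++\psi_-)/4$, and $hM^2/n\to0$. Substitution in (4) gives the limit.

In Corollary 2, $s\ge\int k_o^2g\ge c/h$ for some $c>0$. Also $|\mathsf Ek_e|\le\sqrt s$ and $\mathsf Ek_o=\int k_og$. Hence, uniformly in $f$,
$$\operatorname{Var}k_o=s(1+O(h)),\qquad\operatorname{Cov}(k_e,k_o)=\kappa_0+O(s\sqrt h),\qquad\sigma^2=s(1+O(\sqrt h)).$$
The estimates $\hat f^0(\pm x)$ use the functions $k_e\pm k_o$. So (4) yields
$$np^2\big(\operatorname{Var}\hat f^0(\pm x)-\operatorname{Var}\hat f^u(x)\big)\ge\operatorname{Var}k_o-2|\operatorname{Cov}(k_e,k_o)|+\frac{\kappa^2}{\sigma^2+3M^2/n}.$$
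The right side equals $s\big[(1-|\kappa_0|/s)^2+O(\sqrt h+1/(nh))\big]$. Finally,
$$\frac{|\kappa_0|}s\le\frac{|\kappa_0|}{\int k_o^2g}\to\frac{|g(x)-g(-x)|}{g(x)+g(-x)}<1.$$
So the right side is positive for small $h$ and large $nh$. The comparison with $\hat f^s$ is Theorem 1. □

**A family of alternatives.** The proofs of Theorems 2 and 4 use the following densities. Let $\varphi_+$ be the restriction of $f_0$ to $W_+$, normalized to a pdf, and let $\varphi_-(y)=\varphi_+(2a-y)$. Let $\varphi_*$ be a pdf symmetric about $a$, zero on $W_+\cup W_-$ and positive elsewhere. For $0<t\le np/4$ put
$$\psi_t=(1-p)f_0+\frac tn(\varphi_++\varphi_-)+\Big(p-\frac{2t}n\Big)\varphi_* .\tag{8}$$
This has the form (1), with $\theta=t$. With $B$ defined as in section 3,
$$n\psi_t=(B+t)\varphi_+\ \text{ on }W_+,\qquad n\psi_t\ge t\varphi_-,\qquad\psi_t\ge p\varphi_*/2.\tag{9}$$
Expectation under (8) is denoted by $\mathsf E_t$.

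Let $D$ be a statistic with mean zero under every even $f$. Let $q$ be a bounded function symmetric about $a$, and set
$$\pi=q(\varphi_++\varphi_-)-2\varphi_*\int q\varphi_+ .$$
For small $|\beta|$, the pdf $\psi_t+\beta\pi$ also has the form (1). The mean of $D$ under it is a polynomial in $\beta$ that vanishes identically. Its linear coefficient gives
$$\mathsf E_t\Big[D\sum_i\frac{\pi(\xi_i)}{\psi_t(\xi_i)}\Big]=0.\tag{10}$$

**Proof of theorem 2.** Let $D=T-\hat f^0(-x)$ and $q(y)=K_h(x-|y-a|)$. Constants here may depend on everything except $t$. The variance inequality says that
$$\mathsf E_tD^2\le-\frac2{np}\mathsf E_t\Big[D\sum_i(q\mathbf 1_{W_-})(\xi_i)\Big].$$
On $W_-$ we have $\pi/\psi_t=nq/t$. Off $W_-$, the ratio $\pi/\psi_t$ is bounded uniformly in $t$, by (9). So (10) gives
$$\mathsf E_tD^2\le Ct\,\mathsf E_t|D|.$$

Suppose $D$ is not zero a.e. Let $j$ be the least integer such that $D\neq0$ on a set of positive measure of samples having exactly $j$ points in $W_-$. The density $\psi_t$ is positive a.e. It equals $t\varphi_-/n$ on $W_-$, and elsewhere it changes with $t$ only by bounded factors. Hence both $\mathsf E_tD^2$ and $\mathsf E_t|D|$ are of exact order $t^j$ as $t\to0$. This contradicts the last inequality. □

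**Proof of theorem 3.** Constants $c,C$ depend only on $p$ and $\eta$. By (5) we may assume $B>3b$. Then $\Delta\ge2B/3$. Also $\Delta\ge(2+\eta)J-1$, since $J>0$ implies $b<1$. Take $\varepsilon$ small and $B_0$ large, so that $\alpha^2\le2$, $\Gamma\ge50$ and $p+2\varepsilon\le(1+p)/2$.

Let $Y'$ and $Y''$ count the points in $W_-$ among the first $n-1$ and the first $n-2$ observations. Apply the Lemma with $e_i=q_i=\mathbf 1_{W_-}(\xi_i)$ and $\phi(y)=\alpha w_y$. Here $n\mathsf E[e_1z_1]=-\alpha\lambda$ and $n\mathsf Ez_1^2=\Lambda$. So $T$ is unbiased, and
$$\frac{\operatorname{Var}T-V_-}{\alpha^2}=\Lambda\mathsf Ew_{Y'}^2-2\lambda\mathsf Ew_{Y'}+\alpha^2\frac{n-1}n\lambda^2\,\mathsf E(w_{Y''+1}-w_{Y''})^2.\tag{11}$$

*Step 1: two inequalities for the weights.* The sequence $w_y$ is nondecreasing with values in $(0,1/2)$. Put $H_0=0$ and
$$H_y=2yw_{y-1}(1-w_{y-1})\ge yw_{y-1},\qquad y\ge1.$$
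We claim that for $y\ge1$
$$\Gamma w_y^2\le\tfrac23H_y,\qquad2y(w_y-w_{y-1})^2\le\tfrac16w_y.\tag{12}$$

We have $\Gamma r_y\le(y+1)(1-r_y)\le(y+1)(1-w_{y-1})$ and $r_y\le r_{y-1}(y+1)/y$. Therefore
$$\frac{\Gamma w_y^2}{H_y}\le\frac{\chi_y^2}{\chi_{y-1}}\cdot\frac{(y+1)^2}{2y^2}.$$
The ratio $\chi_y^2/\chi_{y-1}$ equals $e/m^2$ for $y\le y_0$. For $i=y-y_0+1\in[2,m]$ it equals $i^4/(m(i-1))^2\le(i+2)^2/m^2$, and for $i>m$ it equals $1$. In all cases it is at most $\min\{y+3,m+2\}^2/m^2$. Since $m\ge200$, treating $y\le10$ and $y>10$ separately gives the first inequality in (12).

The increment $\sqrt{\chi_y}-\sqrt{\chi_{y-1}}$ is at most $1/m$, and it vanishes for $y\ge y_0+m$. Differentiation gives $\sqrt{r_y}-\sqrt{r_{y-1}}\le1/(2\sqrt{y\Gamma})$. Hence
$$y\big(\sqrt{w_y}-\sqrt{w_{y-1}}\big)^2\le\frac{2(y_0+m)}{m^2}+\frac1{2\Gamma}\le\frac1{48}.$$
As $(w_y-w_{y-1})^2\le4w_y(\sqrt{w_y}-\sqrt{w_{y-1}})^2$, the second inequality in (12) follows.

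*Step 2: comparison with $V_-$.* For any function $G$, the binomial law satisfies
$$\lambda\,\mathsf EG(Y')=\mathsf E[YG(Y-1)],\qquad\tfrac{n-1}n\lambda^2\,\mathsf EG(Y'')=\mathsf E[Y(Y-1)G(Y-2)].$$
Since $\Lambda=2\lambda+\Gamma$ and $w_{Y'}\le w_Y$, the right side of (11) is at most
$$\Gamma\mathsf Ew_Y^2-\mathsf EH_Y+2\mathsf E\big[Y(Y-1)(w_{Y-1}-w_{Y-2})^2\big].$$
By (12), this is at most
$$\Gamma w_0^2-\tfrac16\mathsf EH_Y\le w_0(\Gamma w_0-\lambda/6).$$
Now $2^{y_0}\ge\ln(1/b)$, so $\Gamma w_0\le\chi_0\le eb/m^2<\lambda/6$. Thus $\operatorname{Var}T<V_-\le V_+$ for every $f$.

*Step 3: comparison with $V_*$.* Choose $\delta\in(0,1/2)$, and decrease $\varepsilon$, so that
$$(1-\delta)(1-3\varepsilon)/2>1/(2+\eta).$$
Put $\lambda_1=(y_0+m)/(1-\delta)$ and $\rho(s)=s/(2s+\Gamma)$. Completing the square in (11) gives
$$\operatorname{Var}T-V_*\le2\Lambda\,\mathsf E(w_{Y'}-\rho(\lambda))^2+4\lambda^2\,\mathsf E(w_{Y''+1}-w_{Y''})^2.$$

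Let $\lambda\ge\lambda_1$. Since $n\ge B_0/\varepsilon$ is large, Chernoff's bound shows that $Y''\ge(1-\delta)\lambda$ with probability at least $1-e^{-c\lambda}$.

On this event $w_y=\rho(y+1)$ for all $y\ge Y''$. Moreover, $0\le\rho'\le4\Gamma/\Lambda^2$ on $[\lambda/2,\infty)$, and $\mathsf E(Y'+1-\lambda)^2\le\lambda+1\le\Lambda$. Off this event, both $w_{Y'}$ and $\rho(\lambda)$ are at most $(\lambda+2)/\Lambda$. Consequently
$$\operatorname{Var}T-V_*\le C\Gamma^2/\Lambda^2+C\lambda^2e^{-c\lambda},\qquad\lambda\ge\lambda_1.\tag{13}$$

The right side of (13) is bounded. For $\lambda<\lambda_1$, Step 2 gives $\operatorname{Var}T<V_-\le\lambda_1\le C(1+J)$. This proves the oracle inequality.

*Step 4: comparison with $V_s$.* Let $\lambda_*=\Gamma/(2+4\Delta/n)$, so that $\lambda_*\ge(1-3\varepsilon)\Delta/2$. For $\lambda<\lambda_*$, (5) gives $V_-<V_s$, and Step 2 applies.

Since $y_0+m\le\Delta/(2+\eta)+C\sqrt\Delta$, we have $\lambda_1\le\lambda_*$ for large $B_0$. So (13) holds for $\lambda\ge\lambda_*$, and in this range $\Lambda\le C\lambda$. Also
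$$(2\lambda+\Delta)/n\le p+2\varepsilon,$$
so (5) gives $V_s-V_*\ge c\Delta^2/\Lambda$. For large $B_0$ this exceeds the right side of (13), because $\Lambda\ge\Gamma$ and $\Delta$ are large while $\lambda^3e^{-c\lambda}$ is bounded. □

**Proof of theorem 4.** Let $\nu_0\ge2$ be a large constant, fixed at the end. Take $\varepsilon=p/(4\nu_0)$, and take $b_0$ with $J(b_0)\ge\nu_0$. Then $b<1$ and $np\ge4\nu_0B\ge8$. Constants $c,C,C_1$ depend on $p$ and $\eta$, but not on $\nu_0$.

Suppose $T$ is dominant. Put $D=T-(Y-b)$ and $Q(t)=\mathsf E_tD^2$. From $\operatorname{Var}T\le\operatorname{Var}Y\le t+b$ we get
$$Q(t)\le4(t+b),\qquad Q(t)\le-2\operatorname{Cov}_t(D,Y).\tag{14}$$

*Step 1: a recursion.* Write
$$Y=t\sum_i\frac{\varphi_-}{n\psi_t}(\xi_i)+R,\qquad R=\sum_i\frac{(1-p)f_0\mathbf 1_{W_-}}{\psi_t}(\xi_i).$$
The summands of $R$ lie in $[0,1]$ and $\mathsf E_tR=b$, so $\operatorname{Var}_tR\le b$. By (10) with $q=1$,
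$$\operatorname{Cov}_t(D,Y)=-t\,\mathsf E_t[DA_t]+\operatorname{Cov}_t(D,R),\qquad A_t=\sum_i\frac{\varphi_+-2\varphi_*}{n\psi_t}(\xi_i).$$
Combining this with (14) and $2\sqrt{bQ}\le Q/2+2b$, we obtain
$$Q(t)\le4t\,|\mathsf E_t[DA_t]|+4b.\tag{15}$$

Let $t\le1$, $s=t^2$ and $I=\int\psi_t^2/\psi_s\ge1$. The Cauchy–Schwarz inequality under $\psi_s$ gives
$$(\mathsf E_t[DA_t])^2\le Q(s)\,I^n\,\tilde{\mathsf E}A_t^2,$$
where $\tilde{\mathsf E}$ refers to a sample from the pdf $\psi_t^2/(I\psi_s)$. By (9),
$$n(I-1)\le t^2\Big(\frac1B+\frac1s+\frac8{np}\Big)\le3,\qquad|A_t|\le\frac XB+\frac4p.$$
Under $\tilde{\mathsf E}$, the count $X$ is binomial with mean at most $(B+t)^2/(B+s)\le4B$. Since $B\ge1$, it follows that $I^n\tilde{\mathsf E}A_t^2\le C$. Thus (15) becomes
$$Q(t)\le Ct\sqrt{Q(t^2)}+4b,\qquad0<t\le1.\tag{16}$$

Choose $C_1\ge8$ with $C\sqrt{C_1}+4\le C_1$. Then for all integers $j\ge1$,
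$$Q(t)\le C_1t^j\quad\text{whenever }0<t\le1\text{ and }b\le t^{2^j}.\tag{17}$$
For $j=1$ this follows from (14). If $b\le t^{2^{j+1}}$, apply (17) at the point $t^2$ and use (16). This gives $Q(t)\le C\sqrt{C_1}\,t^{j+1}+4t^{j+1}$, which completes the induction.

*Step 2: passing to a point where the average is better.* Let $\delta=\eta/8$ and $\nu=\max\{B,\nu_0\}$. The hypotheses give $\nu\le np/4$ and $J(b)\ge(1+4\delta)\nu/2$. Put
$$\theta=\frac{(1+\delta)\nu}2,\qquad y=\frac{(1+2\delta)\nu}2,\qquad j=\Big\lceil\frac{(1+3\delta)\nu}2\Big\rceil,\qquad s=\nu^{-12/\delta}.$$
For large $\nu_0$ we have $J(b)\ge j+\log_2\ln(1/s)$, that is, $b\le s^{2^j}$. So $Q(s)\le C_1s^j$ by (17).

Let $\Omega=\{Y\le y,\ X\le4\nu\}$. Since $\mathsf E_\theta Y\le\theta+1$ and $\mathsf E_\theta X\le2\nu$, Chernoff's bound gives $\mathsf P_\theta(\Omega^c)\le2e^{-c\nu}$ for large $\nu_0$.

The ratio $\psi_\theta/\psi_s$ is at most $\nu/s$ on $W_-$, at most $1+\nu$ on $W_+$, and at most $1$ elsewhere. Using $y\le\nu$ and $j-y\ge\delta\nu/2$, we obtain
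$$\mathsf E_\theta[D^2\mathbf 1_\Omega]\le(\nu/s)^y(1+\nu)^{4\nu}\,C_1s^j\le C_1(1+\nu)^{5\nu}\nu^{-6\nu}\le C\nu^{-\nu}.$$

By (14), $Q(\theta)\le C\nu$. The fourth central moment of $Y$ is at most $C\nu^2$. Splitting the covariance over $\Omega$ and its complement and applying Hölder's inequality gives
$$|\operatorname{Cov}_\theta(D,Y)|\le(C\nu^{1-\nu})^{1/2}+C\nu\,\mathsf P_\theta(\Omega^c)^{1/4}\le C\nu e^{-c\nu}.$$
Hence $\operatorname{Var}_\theta T\ge V_--C\nu e^{-c\nu}$. But by (5),
$$V_--V_s\ge(2\theta-B)/4\ge\delta\nu/4.$$
For large $\nu_0$ this gives $\operatorname{Var}_\theta T>V_s$, which contradicts dominance. □
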